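\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\inp}{|\mathcal{I}|}
\DeclareMathOperator{\per}{per}

\title{Short Proofs for the Complexity of Normalizing\\ Products of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sum $\Z_m=\sum_S\det(\A^1_{S,S})\cdots\det(\A^m_{S,S})$, which normalizes a product of $m$ determinantal point processes on $n$ items. The main result of \citet{OM21} on this sum has three parts. We give a short proof of each, at full strength.
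\begin{itemize}
\item For every positive even $p$, computing $\sum_S\det(\A_{S,S})^p$ modulo $3$ is \textsf{UP}-hard and $\mathsf{Mod}_3\mathsf{P}$-hard. The proof subdivides the arcs of a digraph. It also shows that the exact value is $\#\mathsf{P}$-hard to compute.
\item Approximating $\Z_3$ within $2^{O(\inp^{1-\epsilon})}$ or $2^{O(n^{1/\epsilon})}$ is \textsf{NP}-hard, where $\inp$ is the input size. The proof writes down the generating function of three-dimensional matchings.
\item Computing $\Z_m$ is fixed-parameter tractable in $m$ and $k$, where $k$ is either the treewidth of the joint nonzero pattern or the maximum rank. One elimination step in an exterior algebra handles treewidth, and rank reduces to treewidth. The dependence on the parameters improves from $k^{O(mk)}$ to $2^{O(mk)}$.
\end{itemize}
\end{abstract}

\section{Introduction}

A \emph{determinantal point process} (DPP) with an $n\times n$ kernel $\A$ gives each set $S\subseteq[n]$ the weight $\det(\A_{S,S})$. These weights add up to $\det(\A+\I_n)$, so they are easy to normalize. Multiplying the weights of $m$ kernels gives a \emph{product DPP} ($\Pi$-DPP), with normalizing constant
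\[
\Z_m(\A^1,\dots,\A^m)\triangleq\sum_{S\subseteq[n]}\ \prod_{i\in[m]}\det(\A^i_{S,S}).
\]
Superscripts on matrices are indices. Taking $p$ copies of one kernel gives an \emph{exponentiated DPP}, for which we write $\Z^p(\A)\triangleq\sum_S\det(\A_{S,S})^p$.

\citet{OM20,OM21} showed that $\Z^p$ is hard to compute for even $p$, that $\Z_3$ is hard to approximate, and that small rank or treewidth makes $\Z_m$ tractable. Their proofs use permanent identities in characteristic three, the kernel of the uniform spanning tree, and a long analysis of inversions in partial bijections. This paper is about the following question.

\begin{framed}
\centering\emph{How little machinery do these three results need?}
\end{framed}

\subsection{Our Contributions}

We reprove all three results without using any lemma of \citet{OM21}. Table~\ref{tab} matches their statements with ours. As in their paper, \ding{55} marks hardness and \ding{51} marks algorithms.

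\paragraph{Contribution 1: \ding{55} Intractability (Section~\ref{sec:intract}).}
The original proof rests on two results of \citet{Kog96}. It inverts a matrix over the field of nine elements and then interpolates to remove $\sqrt{-1}$. We observe instead that a union of disjoint cycles in a subdivided digraph is determined by its vertex set. This makes $\Z^p$ equal to a prescribed permanent over the integers, for all positive even $p$ at once.

\paragraph{Contribution 2: \ding{55} Inapproximability (Section~\ref{sec:inapprox}).}
We keep the original idea of scaling one kernel, but start from three-dimensional matching in place of Hamiltonian path. The three kernels are then multiples of $(0,1)$-matrices. The transfer-current theorem, the Laplacian pseudoinverse, and the estimate of its bit length are no longer needed.

\paragraph{Contribution 3: \ding{51} Fixed-Parameter Tractability (Section~\ref{sec:fpt}).}
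The largest saving is here. The original treewidth proof takes twelve lemmas and five claims to carry bijections, vertex orders, and parities through a nice tree decomposition. We express $\Z_m$ as one coefficient of a product of \emph{commuting} factors, each involving at most two vertices. The factors can be grouped by bags at will, and the algorithm just removes leaves. A Schur complement then gives the rank theorem, which previously had a separate algorithm and assumed positive semi-definiteness.

\begin{table}[t]
\centering\small
\caption{The main statements of \citet{OM21} and their counterparts here.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{result} & \textbf{original} & \textbf{here} & \textbf{by-product}\\
\hline
$\Z^p$ for even $p$ & Theorem 4.1, Corollary 4.2 & Theorem~\ref{thm:hard} & $\#\mathsf{P}$-hardness; $(0,1)$ entries\\
approximating $\Z_3$ & Theorem 5.1 & Theorem~\ref{thm:inapprox} & \\
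treewidth $w$ & Theorems 6.5 and 6.11 & Theorem~\ref{thm:tw} & $2^{O(mw)}$\\
rank $r$ & Theorems 6.1 and 6.4 & Theorem~\ref{thm:rank} & $2^{O(mr)}$; arbitrary matrices\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\emph{Hardness.} The $\#\mathsf{P}$-hardness of $\Z^2$ is due to \citet{Gur05}, who connected it with mixed discriminants. \citet{Iva16} gave a related encoding of the permanent by exterior products of two-forms. \citet{Gil14} expressed the number of matchings of a bipartite graph as $\Z_2$. Section~\ref{sec:inapprox} uses her matrices with a third coordinate, following the textbook encoding of three-dimensional matching by three partition matroids. For two positive semi-definite kernels, \citet[Corollary C.13]{CL26} recently gave a fully polynomial randomized approximation scheme.

\emph{Exterior algebra.} Writing determinants with anticommuting variables is classical \citep{Ber66}. The closest formula to ours is that of \citet[Eqs.~(22)--(23)]{NRR24}, who represent $\Z^p$ as a Berezin integral and use it for mean-field approximations. Lemma~\ref{lem:coef} is their formula, extended to distinct kernels and a set of mandatory items. \citet{Cre98} evaluates such integrals by removing variables as soon as they are no longer needed. \citet{BP14} apply his method to permanental minors of banded matrices and suggest a link with tree decompositions. Our algorithm runs this method along a tree, as in ordinary variable elimination \citep{Dec99}. We claim neither ingredient as new. Our point is that together they replace both of the original algorithms.

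\emph{Determinants on tree decompositions.} Single-exponential algorithms are known for sums of squared minors of incidence matrices \citep{BCKN15}, and \citet{Wlo16} accelerated them using Clifford algebras. \citet{CP16} give such algorithms for mixed discriminants and hyperdeterminants. We do not use these results.

\section{Preliminaries}

\subsection{Notations}

Let $[n]\triangleq\{1,\dots,n\}$. The submatrix of $\A$ with rows $S$ and columns $T$ is $\A_{S,T}$, and the empty determinant is $1$. A \emph{P-matrix} is a matrix whose principal minors are all positive. By Gershgorin's theorem, a real matrix with $A_{u,u}>\sum_{v\ne u}|A_{u,v}|$ for all $u$ is a P-matrix.

\subsection{Graph-Theoretic Concepts}

A \emph{cycle packing} of a digraph is a possibly empty set of vertex-disjoint directed cycles. The \emph{union graph} of $n\times n$ matrices $\A^1,\dots,\A^m$ has vertex set $[n]$, and joins distinct $u,v$ if $A^i_{u,v}$ or $A^i_{v,u}$ is nonzero for some $i$.

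A \emph{tree decomposition} of a graph is a tree whose nodes $t$ carry vertex sets $X_t$, called \emph{bags}. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. The \emph{width} is $\max_t|X_t|-1$, and the \emph{treewidth} is the least possible width. As usual, we assume that the tree has at most $n$ nodes, which is achieved by merging adjacent bags whenever one contains the other.

\subsection{Computational Models and Hard Problems}

Inputs are rational, and $\inp$ is their bit length. As in \citet{OM21}, running times count arithmetic operations, and intermediate numbers must have $\inp^{O(1)}$ bits. A \emph{$\rho$-approximation} to $\Z$ is a number between $\Z$ and $\rho\Z$. Our reductions start from two classical facts. The first is also the starting point of the original proof.

\begin{fact}[\citealp{Val79}]\label{fact:per}
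Computing the permanent of a $(0,1)$-matrix is $\#\mathsf{P}$-hard. Computing it modulo $3$ is $\mathsf{UP}$-hard and $\mathsf{Mod}_3\mathsf{P}$-hard.
\end{fact}

A set of triples in $[q]^3$ is a \emph{matching} if no two of them agree in any coordinate. A matching has at most $q$ triples, and it is \emph{perfect} if it has exactly $q$.

\begin{fact}[\citealp{Kar72}]\label{fact:3dm}
Deciding whether a given $E\subseteq[q]^3$ contains a perfect matching is $\mathsf{NP}$-complete.
\end{fact}

\section{Intractability of Exponentiated DPPs}\label{sec:intract}

We begin with exact computation.

\begin{theorem}\label{thm:hard}
Fix a positive even integer $p$. Computing $\Z^p(\A)\bmod 3$ is $\mathsf{UP}$-hard and $\mathsf{Mod}_3\mathsf{P}$-hard, and computing $\Z^p(\A)$ is $\#\mathsf{P}$-hard. This holds for $(0,1)$-matrices, and it also holds for integer P-matrices.
\end{theorem}

The reduction is contained in the following lemma.

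\begin{lemma}\label{lem:subdivide}
Let $G$ be a loopless digraph. Form $G'$ by replacing each arc $e=(u,v)$ with a path $u\to e\to v$ through a new vertex $e$, and let $\A$ be the adjacency matrix of $G'$. For every positive even $p$, the number of cycle packings of $G$ is $\Z^p(\A)$.
\end{lemma}

\begin{proof}
Subdivision is a bijection between the cycle packings of $G$ and those of $G'$. The nonzero terms in the permutation expansion of $\det(\A_{S,S})$ equal $\pm1$, and they correspond to the packings of $G'$ with vertex set exactly $S$. There is at most one such packing, because the new vertices in $S$ list the arcs of $G$ that it uses. Hence $\det(\A_{S,S})^p$ is the number of packings with vertex set $S$. Sum over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\M$ be an $n\times n$ $(0,1)$-matrix. A bipartite matching algorithm either reports that $\per(\M)=0$, in which case we are done,\footnote{If a many-one reduction modulo $3$ is wanted, continue with the $2\times2$ all-ones matrix as $\A$. It has $\Z^p(\A)=3$.} or permutes the columns so that all diagonal entries are $1$. This does not change the permanent.

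Let $G$ have an arc $(u,v)$ whenever $u\ne v$ and $M_{u,v}=1$. Deleting fixed points turns the permutations counted by $\per(\M)$ bijectively into the cycle packings of $G$. Lemma~\ref{lem:subdivide} therefore gives a $(0,1)$-matrix $\A$ of order $N\le n^2$ with
\[
\Z^p(\A)=\per(\M).
\]
Fact~\ref{fact:per} now proves the claims for $(0,1)$-matrices.

For any positive integer $q$, the matrix $\A+qN\I_N$ is a P-matrix by diagonal dominance. It is congruent to $\A$ modulo $q$, so $\Z^p(\A+qN\I_N)\equiv\per(\M)\pmod q$. Take $q=3$ for the modular claims. Take $q=n!+1>\per(\M)$ for the exact one.
\end{proof}

\section{Inapproximability for Three Matrices}\label{sec:inapprox}

We next treat approximation and sampling. The theorem extends to every fixed $m>3$ by adding identity matrices.

\begin{theorem}\label{thm:inapprox}
Fix $\epsilon>0$. For three positive semi-definite matrices in $\Q^{n\times n}$, approximating $\Z_3$ within a factor of $2^{O(\inp^{1-\epsilon})}$ or $2^{O(n^{1/\epsilon})}$ is $\mathsf{NP}$-hard. If their $\Pi$-DPP can be sampled in polynomial time within total variation distance $1/3$, then $\mathsf{RP}=\mathsf{NP}$.
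\end{theorem}

\begin{proof}
Decreasing $\epsilon$ strengthens the claim, so assume $\epsilon<1$. Let $E\subseteq[q]^3$ consist of $n$ triples. We may assume that $n\ge q$ and that $n$ exceeds any given constant. For $i\in[3]$ and $e,f\in E$, let $A^i_{e,f}$ be $1$ if $e_i=f_i$ and $0$ otherwise. This is a Gram matrix of standard basis vectors, so it is positive semi-definite. If the triples in $S$ have distinct $i$-th coordinates, then $\A^i_{S,S}$ is an identity matrix. Otherwise it has two equal rows. With $L\triangleq n^{\lceil3/\epsilon\rceil}$ and $\theta\triangleq2^L$, it follows that
\[
\Z_3(\theta\A^1,\A^2,\A^3)=\sum_{\text{matchings }S\subseteq E}\theta^{|S|}.
\]
Each perfect matching contributes $\theta^q$. All other sets together contribute at most $2^n\theta^{q-1}=2^{n-L}\theta^q$.

The instance is built in polynomial time and has size $\inp=O(n^2L)$. Since $L^\epsilon\ge n^3$, we have $\inp^{1-\epsilon}=O(L/n)$ and $n\le n^{1/\epsilon}\le L^{1/3}$. Both approximation factors are thus below $2^{L-n}$ for large $n$. An estimate within either factor is at least $\theta^q$ exactly when $E$ contains a perfect matching, and Fact~\ref{fact:3dm} gives the first claim.

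If a perfect matching exists, the $\Pi$-DPP returns one with probability at least $1-2^{n-L}\ge5/6$. An approximate sampler then returns one with probability at least $5/6-1/3=1/2$. Checking its output puts the problem of Fact~\ref{fact:3dm} in $\mathsf{RP}$.
\end{proof}

\section{Fixed-Parameter Tractability}\label{sec:fpt}

One algorithm serves both parameters. For $k$ equal to the width or the rank, it takes $9^{m(k+1)}(mn)^{O(1)}$ time. This is within the original bound $k^{O(mk)}n^{O(1)}$, read with the usual convention $k\ge2$.

\subsection{Parameterization by Treewidth of Union}

We allow a set $R$ of mandatory items, which costs nothing and will be used for rank. The choice $R=\emptyset$ gives $\Z_m$.

\begin{theorem}\label{thm:tw}
Given $\A^1,\dots,\A^m\in\Q^{n\times n}$, a set $R\subseteq[n]$, and a tree decomposition of the union graph of width at most $w$, the sum
\begin{equation}\label{eq:sum}
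\sum_{R\subseteq S\subseteq[n]}\ \prod_{i\in[m]}\det(\A^i_{S,S})
\end{equation}
can be computed exactly in $9^{m(w+1)}(mn)^{O(1)}$ time.
\end{theorem}

Give each vertex $v$ the $2m$ generators $x^1_v,y^1_v,\dots,x^m_v,y^m_v$. For $X\subseteq[n]$, let $\Lambda(X)$ be the exterior algebra over $\Q$ on the generators of the vertices in $X$. Its elements are polynomials multiplied by the rules $ab=-ba$ and $a^2=0$ for generators $a,b$. It has one basis monomial for each set of generators, and exchanging any two generators in a product changes the sign. An element is \emph{even} if all its monomials have even degree. Even elements are closed under multiplication and commute with everything. Define
\[
\omega_v\triangleq\prod_{i\in[m]}x^i_vy^i_v,\qquad \omega_X\triangleq\prod_{v\in X}\omega_v.
\]
Thus $\omega_X$ contains every generator of $\Lambda(X)$. We write $[\omega_X]\,g$ for its coefficient in $g\in\Lambda(X)$.

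The first lemma expresses our sum as such a coefficient \citep[cf.][]{NRR24}.

\begin{lemma}\label{lem:coef}
The sum \eqref{eq:sum} equals $[\omega_{[n]}]\,F$, where
\[
F\triangleq\prod_{v\in[n]\setminus R}(1+\omega_v)\ \prod_{i\in[m]}\ \prod_{u,v\in[n]}\bigl(1+A^i_{u,v}\,x^i_uy^i_v\bigr).
\]
\end{lemma}

\begin{proof}
All factors are even, so their order is irrelevant. The first product expands to $\sum_{R\subseteq S\subseteq[n]}\omega_{[n]\setminus S}$. To complete the term for $S$ to $\omega_{[n]}$, the other factors must supply each generator of $S$ once and no other generator. For each $i$, the selected pairs $(u,v)$ must therefore be the pairs $(u,\sigma(u))$ of a permutation $\sigma$ of $S$. Sorting the $y$'s by exchanges gives
\[
\sum_{\sigma}\prod_{u\in S}A^i_{u,\sigma(u)}\,x^i_uy^i_{\sigma(u)}
=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{u\in S}A^i_{u,\sigma(u)}\,x^i_uy^i_u
=\det(\A^i_{S,S})\prod_{u\in S}x^i_uy^i_u.
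\]
The product over $i$ is $\omega_S\prod_i\det(\A^i_{S,S})$, and $\omega_{[n]\setminus S}\,\omega_S=\omega_{[n]}$.
\end{proof}

The second lemma removes vertices that occur in only one of two factors.

\begin{lemma}\label{lem:elim}
Let $g\in\Lambda(X)$ and $f\in\Lambda(Y)$ be even, and let $D\triangleq X\setminus Y$. Collect the terms of $g$ that contain every generator of $D$, and write their sum as $\omega_Dh$ with $h\in\Lambda(X\cap Y)$. Then $h$ is even, and
\[
[\omega_{X\cup Y}]\,(gf)=[\omega_Y]\,(hf).
\]
\end{lemma}

\begin{proof}
The element $h$ is even because $g$ and $\omega_D$ are. No generator of $D$ occurs in $f$, so only the collected terms of $g$ contribute to the left side. It therefore equals $[\omega_D\omega_Y]\,(\omega_Dhf)$. This is the right side, since $hf\in\Lambda(Y)$ and $D\cap Y=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Attach a new node with an empty bag and make it the root. Every factor of $F$ other than $1$ involves a single vertex or an edge of the union graph. Assign it to one node whose bag contains that vertex or edge. Let $g_t$ be the product of the factors assigned to $t$. By Lemma~\ref{lem:coef}, the following invariant holds:
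\begin{quote}
Each $g_t$ is an even element of $\Lambda(X_t)$, and \eqref{eq:sum} equals $[\omega_W]\prod_tg_t$, where $t$ ranges over the current tree and $W$ is the union of its bags.
\end{quote}
Take a non-root leaf $t$ with parent $s$, and let $Y$ be the union of the bags at all nodes other than $t$. The subtree condition gives $X_t\cap Y\subseteq X_s$. Apply Lemma~\ref{lem:elim} with $g=g_t$ and $f=\prod_{t'\ne t}g_{t'}$. The resulting $h$ is read off from $g_t$ without computing $f$, and it lies in $\Lambda(X_s)$. So we may \emph{replace $g_s$ by $hg_s$ and delete $t$}. This preserves both the invariant and the subtree condition. When only the root remains, it holds the answer as an element of $\Lambda(\emptyset)=\Q$.

We store elements as lists of coefficients. There are $O(mn^2)$ multiplications and extractions, each within one bag and hence on $d\le2m(w+1)$ generators. A multiplication runs through the $3^d$ pairs of disjoint monomials and sorts each product to find its sign. An extraction scans $2^d$ monomials. This gives the stated time.

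Finally, each factor of $F$ is used once. Every intermediate number is thus a signed sum of at most $2^{n+mn^2}$ products, each using every input entry at most once. Written over the product of all input denominators, it has $O(\inp)$ bits.
\end{proof}

\begin{remark}
The decomposition need not be supplied. For a graph of treewidth $w$, one of width at most $5w+4$ can be found in $2^{O(w)}n$ time \citep{BDDFLP16}. The total time is then $2^{O(m(w+1))}n^{O(1)}$.
\end{remark}

\subsection{Parameterization by Maximum Rank}

A matrix of rank $r$ can be traded for one of treewidth at most $r$ by adding $r$ mandatory items.

\begin{theorem}\label{thm:rank}
For arbitrary $\A^1,\dots,\A^m\in\Q^{n\times n}$ of maximum rank $r$, the value $\Z_m(\A^1,\dots,\A^m)$ can be computed exactly in $9^{m(r+1)}(mn)^{O(1)}$ time.
\end{theorem}

\begin{proof}
Gaussian elimination gives $\A^i=\mathbf{U}^i\mathbf{V}^i$ with $\mathbf{U}^i\in\Q^{n\times r}$ and $\mathbf{V}^i\in\Q^{r\times n}$, using numbers of polynomial bit length. Put
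\[
\B^i\triangleq\begin{bmatrix}\mathbf{0}&-\mathbf{U}^i\\ \mathbf{V}^i&\I_r\end{bmatrix},
\qquad R\triangleq\{n+1,\dots,n+r\}.
\]
For $S\subseteq[n]$, taking the Schur complement of $\I_r$ gives
\[
\det(\B^i_{S\cup R,\,S\cup R})=\det(\mathbf{U}^i_{S,[r]}\mathbf{V}^i_{[r],S})=\det(\A^i_{S,S}).
\]
Hence $\Z_m(\A^1,\dots,\A^m)$ is the sum \eqref{eq:sum} for $\B^1,\dots,\B^m$ and $R$. Their union graph has no edge inside $[n]$. The bags $R\cup\{1\},\dots,R\cup\{n\}$, arranged in a path, therefore form a tree decomposition of width $r$. Apply Theorem~\ref{thm:tw}.
\end{proof}

\section{Concluding Remarks and Open Questions}

We have reproved the three main results of \citet{OM21}. Their fixed-size algorithms and their two applications (Sections 7 and 8 there) call the parameterized algorithms as subroutines, so they inherit the improved running times. The proofs above leave two questions unanswered.

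\begin{itemize}
\item \textbf{Q1.} Is there an equally short hardness proof for odd $p\ge3$? Lemma~\ref{lem:subdivide} does not give one. Its principal minors lie in $\{-1,0,1\}$, so their odd powers add up to $\det(\A+\I)$.
\item \textbf{Q2.} How small can the base of the exponential be? Ohsaka and Matsuoka ask for a dependence such as $2^k$. Ours is single-exponential, but its base is $81$ for two matrices, and we have not tried to optimize it.
\end{itemize}

\end{document}
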